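# A Short Proof of the Rank-Based Expressivity of Diagonal Circulant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Araujo, Negrevergne, Chevaleyre and Atif. Their theorem says that a deep ReLU network of total rank $k$, whose width is a power of $2$, can be approximated on bounded sets by a diagonal circulant network of the same width and of depth at most $9k$. The original proof depends on the factorization theorem of Huhtanen and Perämäki. We replace both that theorem and the reduction to it by one explicit limit, which shows that one circulant factor is enough to change any one column of a matrix. The argument gives depth $3k$ and works for every width, as Araujo et al. conjectured. It applies to real as well as complex weights.

## 1 Introduction

A diagonal circulant neural network (DCNN) uses, in each layer, the product of a diagonal and a circulant matrix in place of a dense matrix. A layer of width $n$ then has $O(n)$ parameters. Araujo et al. [2] proved that such networks can approximate any dense ReLU network, with a depth proportional to the sum of the ranks of its weight matrices. Their proof invokes a substantial factorization theorem [5] and requires $n$ to be a power of $2$. This leaves two questions:

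**Q1** *Is there a direct reason why a matrix of rank $r$ needs only $O(r)$ diagonal and circulant factors?*

**Q2** *Does the bound for networks hold for every width?*

For **Q1**, let $J$ be the all-ones matrix. We conjugate the circulant $I+t^2J$ by a diagonal matrix chosen so that, as $t\to0$, a single column of $t^2J$ survives. The limit is an elementary matrix of Gaussian elimination. Matrices can therefore be built one column at a time, at the price of one circulant per column, and a matrix of rank $r$ is specified by $2r$ columns.

For **Q2**, nothing more is needed, since this construction uses no arithmetic property of $n$.

**Outline of the paper:** Section 2 discusses earlier work. Sections 3 and 4 state the results for matrices and for networks. Section 5 adds a refinement that the main theorem does not use. Complete proofs follow in the supplemental material.

## 2 Related Work

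Schmid et al. [7] showed that every square matrix over $\mathbb R$ or $\mathbb C$, among other fields, is a product of diagonal and circulant matrices. Huhtanen and Perämäki [5] proved that $2n-1$ factors suffice for a generic complex $n\times n$ matrix. They regard the matrix as a polynomial in the cyclic shift with diagonal coefficients, split this polynomial into linear factors, and then decompose each linear factor. For unitary matrices, there are constructions with $O(n)$ Fourier transforms and phase masks [4, 6].

**Comparison with the original proof.** The proof in [2], which also appears in the thesis [1], is the only earlier proof of the rank-based theorem known to us. It starts from a singular value decomposition of a matrix of rank $r$. It then solves a block-diagonal linear system to express the singular vectors through a sparse circulant and a polynomial of degree $r-1$ in the cyclic shift. This polynomial is factored by appeal to [5]. The linear system requires $r$ to divide $n$, so the ranks are rounded up to powers of $2$.

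Our proof uses none of these steps. It keeps two ideas from [2]. One is to treat the two sides of a rank factorization separately. The other is to make the inserted ReLUs act as the identity by means of large biases (Lemma 3, reproved below).

**Other structured factorizations.** Building a matrix from factors that differ from the identity in one column is classical Gauss–Jordan elimination. Ye and Lim [8] use elimination to obtain products of Toeplitz and permutation matrices. Chen et al. [3] simulate dense layers by products of low-rank perturbations of scalar matrices. Our contribution is Lemma 1, which obtains an elimination step from a single circulant. We know of no earlier use of this limit for the problem.

## 3 Circulant matrices and a column-by-column decomposition

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, $n\ge1$ is arbitrary, and all matrices lie in $\mathbb K^{n\times n}$. The standard basis of $\mathbb K^n$ is $e_1,\dots,e_n$. A matrix is *circulant* if its $(a,b)$ entry depends only on $a-b$ modulo $n$.

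**Definition 1 (Alternating products).** For $m\ge0$, let $\mathcal P_m$ be the set of products
$$D_0C_1D_1\cdots C_mD_m$$
with every $D_i$ diagonal and every $C_i$ circulant. Let $\mathcal S_m$ be the closure of $\mathcal P_m$ in $\mathbb K^{n\times n}$.

Adjacent diagonal factors merge, and transposition preserves both kinds of factor. Since multiplication and transposition are continuous,
$$\mathcal S_\ell\,\mathcal S_m\subseteq\mathcal S_{\ell+m}\qquad\text{and}\qquad \mathcal S_m^{\,T}=\mathcal S_m. \tag{1}$$

The next two lemmas say that a column costs one circulant.

**Lemma 1.** *For every $u\in\mathbb K^n$ and every index $j$, we have $I+ue_j^T\in\mathcal S_1$.*

**Lemma 2.** *If $M\in\mathcal S_m$, then $M+we_j^T\in\mathcal S_{m+1}$ for every $w\in\mathbb K^n$ and every index $j$.*

Filling in the $r$ columns on each side of a rank factorization answers **Q1**.

**Theorem 1 (Decomposition by rank).** *Every matrix of rank at most $r$, where $0\le r\le n$, belongs to $\mathcal S_{2r}$.*

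The approximating products have $4r+1$ factors. Over $\mathbb C$, conjugation by the unitary Fourier matrix preserves rank and exchanges diagonal and circulant matrices, so the outer factors may be taken circulant instead. This is Theorem 2 of [2], without its divisibility assumption.

## 4 Analysis of the depth of DCNNs

We use the network models of [2]. The ReLU $\phi:\mathbb K^n\to\mathbb K^n$ applies $\max(0,\cdot)$ to the real and imaginary parts of each coordinate. A *layer* is a map $f_{W,b}(x)=\phi(Wx+b)$ with $b\in\mathbb K^n$.

**Definition 2 (Networks).** A *deep ReLU network* of width $n$ and depth $L\ge1$ is a composition
$$\mathcal N=f_{W_L,b_L}\circ\cdots\circ f_{W_1,b_1}.$$
Its *total rank* is $\sum_i\operatorname{rank}W_i$. It is a *DCNN with ReLU activations* if each $W_i$ equals $D_iC_i$, with $D_i$ diagonal and $C_i$ circulant.

On a bounded set, a factorization of a weight matrix can be spread over several layers.

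**Lemma 3 (Splitting a layer, after [2]).** *Let $W=B_m\cdots B_1$, let $b\in\mathbb K^n$, and let $\mathcal Y\subset\mathbb K^n$ be bounded. There are $\beta_1,\dots,\beta_m\in\mathbb K^n$ such that*
$$f_{W,b}=f_{B_m,\beta_m}\circ\cdots\circ f_{B_1,\beta_1}\quad\text{on }\mathcal Y.$$

Combining this with Theorem 1 gives the main theorem and answers **Q2**.

**Theorem 2 (Expressivity by total rank).** *Let $\mathcal N$ be a deep ReLU network over $\mathbb K$ with any width $n$, depth $L$ and total rank $k\ge1$. For every bounded $\mathcal X\subset\mathbb K^n$ and every $\epsilon>0$, there is a DCNN $\mathcal N'$ over $\mathbb K$ with ReLU activations, of width $n$ and depth at most $\min(2k+L,\,3k)$, such that*
$$\|\mathcal N(x)-\mathcal N'(x)\|<\epsilon\qquad\text{for all }x\in\mathcal X.$$

For $\mathbb K=\mathbb C$, this contains Theorem 3 of [2] and proves the conjecture stated after it. It also contains the bound $L+4k$ that the supplement of [2] gives when every rank divides $n$. Part of the gain in the constants comes from placing a diagonal and a circulant factor in the same layer, where [2] counts them separately.

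The condition $k\ge1$ is implicit in [2]. When $k=0$, the network is constant and takes one layer, not zero.

## 5 How to save one more circulant

Over $\mathbb C$, the first two columns can share a circulant.

**Proposition 3.** *Let $\mathbb K=\mathbb C$ and $2\le r\le n$. Every matrix that vanishes outside its first $r$ columns belongs to $\mathcal S_{r-1}$.*

For $r=n$, this says that products of $2n-1$ alternating factors are dense in $\mathbb C^{n\times n}$. So the approximate form of the Huhtanen–Perämäki theorem, from which [2] starts, also follows from our method. The depth bound improves as well.

**Corollary 1.** *For $\mathbb K=\mathbb C$, the network $\mathcal N'$ in Theorem 2 can be chosen with depth at most $2k$.*

## 6 Conclusion

The rank-based expressivity of DCNNs comes from Gaussian elimination, each step of which is a limit of products with a single circulant. The resulting proof holds for all widths and for real weights. Like the original theorem, ours does not bound the size of the weights, and the construction uses diagonal entries that grow as $\epsilon\to0$. It would be interesting to know what depth is needed when the weights must stay bounded.

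## References

[1] A. Araujo, *Building compact and robust deep neural networks with Toeplitz matrices*, PhD thesis, arXiv:2109.00959 (2021).

[2] A. Araujo, B. Negrevergne, Y. Chevaleyre and J. Atif, 'Understanding and training deep diagonal circulant neural networks', arXiv:1901.10255 (2019).

[3] Y. Chen, A. Li, J. Kim and J. Lavaei, 'Structural correspondence and universal approximation in diagonal plus low-rank neural networks', arXiv:2605.05659 (2026).

[4] V. Girouard and N. Quesada, 'Near-optimal decomposition of unitary matrices using phase masks and the discrete Fourier transform', arXiv:2508.20010 (2025).

[5] M. Huhtanen and A. Perämäki, 'Factoring matrices into the product of circulant and diagonal matrices', *Journal of Fourier Analysis and Applications*, **21**(5), 1018–1033 (2015).

[6] V. J. López-Pastor, J. S. Lundeen and F. Marquardt, 'Arbitrary optical wave evolution with Fourier transforms and phase masks', arXiv:1912.04721 (2019).

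[7] M. Schmid, R. Steinwandt, J. Müller-Quade, M. Rötteler and T. Beth, 'Decomposing a matrix into circulant and diagonal factors', *Linear Algebra and its Applications*, **306**(1–3), 131–143 (2000).

[8] K. Ye and L.-H. Lim, 'Every matrix is a product of Toeplitz matrices', arXiv:1307.5132 (2013).

---

# Supplemental Material

## A Notations

We write $\mathbf 1$ for the all-ones column vector and $J=\mathbf 1\mathbf 1^T$. The matrix $I+sJ$ is circulant for every scalar $s$. Transposes involve no complex conjugation. Vectors carry the Euclidean norm and matrices the operator norm.

## B Proofs of Section 3

*Proof of Lemma 1.* We may assume $u_j=0$, because
$$I+ue_j^T=\bigl(I+u_je_je_j^T\bigr)\bigl(I+(u-u_je_j)e_j^T\bigr)$$
and the first factor is diagonal.

For $t>0$, define $d\in\mathbb K^n$ by $d_j=t^2$ and $d_a=u_a+t$ for $a\ne j$. For small $t$, the matrix $D=\operatorname{diag}(d)$ is invertible, and $\mathcal P_1$ contains
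$$D\,(I+t^2J)\,D^{-1}=I+d\,\Bigl(\frac{t^2}{d_1},\dots,\frac{t^2}{d_n}\Bigr).$$
Let $t\to0$. The column $d$ tends to $u$. The $j$-th entry of the row equals $1$. Every other entry $t^2/(u_a+t)$ tends to $0$, whether or not $u_a=0$. Hence the limit is $I+ue_j^T$. ∎

*Proof of Lemma 2.* If $M$ is invertible, then Lemma 1 and (1) give
$$M+we_j^T=M\bigl(I+(M^{-1}w)e_j^T\bigr)\in\mathcal S_{m+1}.$$
The invertible elements of $\mathcal P_m$ are dense in $\mathcal S_m$. Indeed, adding $sI$ to each factor of a product keeps that factor diagonal or circulant, and makes it invertible for all small $s\ne0$. Since $\mathcal S_{m+1}$ is closed, the conclusion extends to every $M\in\mathcal S_m$. ∎

*Proof of Theorem 1.* Write the matrix as $A=\sum_{j=1}^r p_jq_j^T$ with $p_j,q_j\in\mathbb K^n$. Then $A=UV^T$, where
$$U=\sum_{j=1}^r p_je_j^T,\qquad V=\sum_{j=1}^r q_je_j^T.$$
Starting from $0\in\mathcal S_0$ and applying Lemma 2 $r$ times gives $U,V\in\mathcal S_r$. By (1), $A\in\mathcal S_{2r}$. ∎

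## C Proofs of Section 4

*Proof of Lemma 3.* We use induction on $m$, the case $m=1$ being trivial. Put $A=B_m\cdots B_2$. Since $B_1\mathcal Y$ is bounded, there is $\beta_1\in\mathbb K^n$ such that, for every $y\in\mathcal Y$, all coordinates of $B_1y+\beta_1$ have nonnegative real and imaginary parts. Then $f_{B_1,\beta_1}(y)=B_1y+\beta_1$ on $\mathcal Y$, and so
$$f_{W,b}=f_{A,\,b-A\beta_1}\circ f_{B_1,\beta_1}\quad\text{on }\mathcal Y.$$
Apply the induction hypothesis to $f_{A,\,b-A\beta_1}$ on the bounded set $B_1\mathcal Y+\beta_1$. ∎

*Proof of Theorem 2.* If some $W_i$ is zero, then $\mathcal N$ is constant. Its value $c$ is an output of $\phi$, so $\phi(c)=c$ and the one-layer DCNN $f_{0,c}$ equals $\mathcal N$. We may therefore assume that every $r_i=\operatorname{rank}W_i$ is positive, so that $L\le k$.

Keep the biases fixed. The output of the network is a continuous function of $(W_1,\dots,W_L,x)$, hence uniformly continuous on bounded sets. By Theorem 1, we can thus replace each $W_i$ by a matrix $\widetilde W_i\in\mathcal P_{2r_i}$ so close to it that the new network $\widetilde{\mathcal N}$ satisfies $\|\mathcal N(x)-\widetilde{\mathcal N}(x)\|<\epsilon$ on $\mathcal X$.

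Each $\widetilde W_i$ is a product of $2r_i+1$ matrices of the form diagonal times circulant:
$$\widetilde W_i=(D_0C_1)(D_1C_2)\cdots(D_{2r_i-1}C_{2r_i})(D_{2r_i}I).$$
As $x$ ranges over $\mathcal X$, the input to layer $i$ of $\widetilde{\mathcal N}$ stays in a bounded set. On that set, Lemma 3 replaces the layer by $2r_i+1$ diagonal circulant layers. The resulting DCNN $\mathcal N'$ equals $\widetilde{\mathcal N}$ on $\mathcal X$, and its depth is
$$\sum_{i=1}^L(2r_i+1)=2k+L\le3k. \qquad ∎$$

## D Proofs of Section 5

*Proof of Proposition 3.* By Lemma 2, it suffices to treat $r=2$. Let $p,q$ be the first two columns. Since $\mathcal S_1$ is closed, we may assume that they have no zero entry. We use a cyclic rescaling similar to the one applied to the linear factors in [5].

Choose $\lambda\in\mathbb C$ with $\lambda^n=\prod_{a=1}^n q_a/p_a$, and set
$$c_0=1,\qquad c_a=\lambda\,\frac{p_a}{q_a}\,c_{a-1}\quad(1\le a\le n).$$
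Every $c_a$ is nonzero, and $c_n=c_0$. The circulant $C$ with first column $(c_1,\dots,c_n)^T$ therefore has second column $(c_0,\dots,c_{n-1})^T$. Consider
$$\operatorname{diag}\Bigl(\frac{p_1}{c_1},\dots,\frac{p_n}{c_n}\Bigr)\;C\;\operatorname{diag}(1,\lambda,0,\dots,0)\in\mathcal P_1.$$
Its first column is $p$, its second column has entries $\lambda p_ac_{a-1}/c_a=q_a$, and its other columns vanish. ∎

*Proof of Corollary 1.* For a matrix of rank $r\ge2$, Proposition 3 puts the factors $U,V$ from the proof of Theorem 1 in $\mathcal S_{r-1}$. The matrix then lies in $\mathcal S_{2r-2}$ and costs $2r-1$ layers in the proof of Theorem 2. A matrix of rank one has the form $pq^T=\operatorname{diag}(p)\,J\operatorname{diag}(q)\in\mathcal P_1$ and costs two layers. The total depth is thus at most $\sum_i2r_i=2k$. ∎
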